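# A tight time bound for error-free approximate 2-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sabharwal and Sen [Comput. Geom. 32 (2005) 159–172] obtained a linear time algorithm for 2-means clustering by making two concessions: the answer is approximate, and it is wrong with constant probability. We determine what it costs to withdraw either concession in the algebraic computation tree model. For n points on a line, a (1+ε)-approximation that is never wrong takes Θ(n log min{n, 1/ε}) time. An exact solution takes Θ(n log n) time, even if it is required only with constant probability. In d dimensions, an approximation that is never wrong takes Θ(nd log(1/ε)) time, with absolute constants, when ε is small compared with 1/d² and n is large. The lower bounds are unconditional.

We first show that a short computation which accepts many orderings of a suitable point set must also accept an input with many repeated values. We then show that such an input has a noticeably cheaper clustering. For the exact problem we count the singular points of a polynomial computed by the tree.

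## 1. Introduction

The 2-means problem asks for the best way to represent a point set by two centers. We begin with the definitions. Point sets may contain repeated points.

**Definition 1.1** (*approximate 2-means clustering*). For a set P of n points in ℝ^d and a pair K = {c₁, c₂} of centers, let

$$\Delta(P,K)=\sum_{x\in P}\min_{c\in K}\|x-c\|^2,\qquad \Delta_O(P)=\min_K\Delta(P,K).$$

The (1+ε)-approximate problem is to output K with Δ(P,K) ≤ (1+ε)Δ_O(P). The exact problem is the case ε = 0.

**Definition 1.2** (*center location on a line* [16]). This is the same problem with c₁ given and c₂ confined to a given line through c₁.

Projection reduces center location to the case d = 1, which is the case we consider.

Matoušek [15] gave a deterministic O(n log n) time approximation algorithm for fixed ε and d, and asked whether Ω(n log n) is a lower bound. Sabharwal and Sen [16] reduced 2-means clustering to center location on a line. They noted that sorting solves the latter exactly [16, Remark 4.1], and they reached linear time by replacing the sort with random sampling. We ask how much of the sorting has to come back if the answer must be certain, or if it must be exact.

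**Definition 1.3** (*model of computation*). Each internal node of an *algebraic computation tree* either applies one of +, −, ×, ÷ to inputs, earlier results or real constants, or branches on the sign of a value. A leaf outputs computed values. The time on an input is the length of its path. A randomized algorithm is a distribution over trees, for each n, d and ε. It has *zero error* if every output of every tree is correct.

This model covers the real RAM without the floor function. Deterministic and Las Vegas algorithms have zero error. Constants in asymptotic notation are absolute unless stated otherwise.

### 1.1. Our results

For 2-means clustering of points on a line, the running times are as follows.

| | (1+ε)-approximate | exact |
|---|---|---|
| zero error | Θ(n log min{n, 1/ε}) | Θ(n log n) |
| constant success probability | O(n) + f(ε), known [8] | Θ(n log n) |

The three tight bounds also hold for center location on a line. Thus, for deterministic algorithms on a line, Matoušek's Ω(n log n) is a lower bound precisely when ε ≤ n^{−Ω(1)}. Linear time is possible precisely when ε is bounded away from zero.

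In d dimensions we prove, for large n, a zero-error lower bound of Ω(nd log(1/(dε))) and a deterministic upper bound of O(nd log(1/ε)). By comparison, the sampling algorithm of Feldman, Monemizadeh and Sohler [8] takes time O(nd) + d·poly(1/ε) + 2^{Õ(1/ε)}. Our bound shows that no zero-error algorithm has a running time of the form O(nd) + f(d,ε), whatever the function f.

We know of no earlier superlinear lower bound for approximate 2-means clustering in this model. The recent lower bounds for Euclidean k-means [1,6,14] are conditional, and they let k or d grow. Gaps between deterministic and randomized algorithms are known for clustering in general metric spaces [7] and for testing equality of multisets [5].

Ben-Or's method [3] of counting connected components handles exact deterministic algorithms. It does not apply directly when ε is fixed and n grows. Exchanging two points of a bounded input along a continuous path changes the optimal cost by O(1), while the allowed error can be Θ(εn). So the different orderings of an input need not lie in different components. We count components in the slices of a grid instead, an idea that goes back to Vitushkin's bounds on metric entropy (see [17]).

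Our bound for exact randomized algorithms follows the strategy of Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [11] and of Grigoriev [10]. They relate sign changes to leading monomials, and the latter paper applies the degree bound to a gradient. Those results are suited to polyhedra with few facets and many faces. The polyhedron behind our instance has exponentially many facets, so we give a direct argument. The upper bound combines the halving step of [16] with the exponential grids of Har-Peled and Mazumdar [12], and is included to show tightness.

The restriction on the floor function matters (Remark 3.1). We do not determine the complexity when errors are allowed and ε is positive but decreases quickly with n.

## 2. Preliminaries

We collect two formulas for the clustering cost and two known algebraic bounds.

### 2.1. The gain of a point set

For P with centroid 0, define its *gain* as G(P) = Σ_{x∈P} ‖x‖² − Δ_O(P). Put b(m) = √(m(n−m)).

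**Lemma 2.1.** *If P has n points and centroid 0, then*

$$\frac{G(P)}n=\max_{0<|S|<n}\frac{\|\sum_{x\in S}x\|^2}{b(|S|)^2}=\max_{\|u\|=1,\;t\in\mathbb R}\Big[\Big(\frac1n\sum_{x\in P}|u\cdot x-t|\Big)^2-t^2\Big].$$

**Proof.** If S has m points and sum s, then using the centroids of S and its complement saves ‖s‖²/m + ‖s‖²/(n−m). This gives the first formula.

With centers c ± λu, where λ ≥ 0, a point x costs ‖x−c‖² + λ² − 2λ|u·x−t|, where t = u·c. Average over P. For given u and t, the best c is tu and the best λ is the average of |u·x−t|. This gives the second formula. □

The second formula holds, with the same proof, for a centered probability measure of bounded support. The first shows that projecting onto a coordinate axis cannot increase the gain. For d = 1, let S_m be the sum of the m largest points. Complementary sets have opposite sums, so

$$G(P)\le(1+\beta)n\iff S_m\le\sqrt{1+\beta}\;b(m)\quad\text{for all }0<m<n.\tag{1}$$

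### 2.2. Components and isolated solutions

**Lemma 2.2** [3]. *The inputs in ℝ^M that follow a given path of length T in an algebraic computation tree form a set with at most 2^{O(T+M)} connected components.*

A tree of depth T has at most 3^T leaves, so the same bound holds for the set that it accepts. It also holds after some inputs are replaced by constants.

**Lemma 2.3** [2,4]. *Let a polynomial f in M variables be computable with L additions, subtractions and multiplications. Consider M equations, each either of the form x_i = ζ or of the form t ∂_i f(x) = γ f(x), with complex constants that may differ between equations. The system has at most 2^{O(L+M)} isolated solutions in ℂ^M.*

Indeed, the Baur–Strassen theorem computes f and its gradient in O(L+M) operations. Introducing one variable per operation makes the system quadratic, and Bézout's inequality applies.

## 3. The reduction and the algorithm

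All our lower bounds use one point set, in which linearly many cuts are tied for the optimum.

Let ρ ∈ (0, 1/4] be a small absolute constant, fixed in Lemma 4.3. For n ≥ 8 put

$$p=\lfloor(1-\rho)n/2\rfloor,\qquad N=n-2p\ge\rho n,\qquad h=b(p)/p,$$

$$y_j=b(p+j)-b(p+j-1)\quad(1\le j\le N).$$

The y_j sum to zero. Since p ≥ n/4 and b″ = −n²/(4b³), we have

$$b\le n,\qquad 2\ge h>y_1>\dots>y_N>-h,\qquad y_j-y_{j+1}\ge\frac1{4n}.\tag{2}$$

The *anchors* are p antipodal pairs of vertices of the cube [−h,h]^d, spread as evenly as possible over the 2^{d−1} such pairs. For a matrix x ∈ ℝ^{N×d}, let P(x) consist of the anchors and the N rows of x.

**Definition 3.1.** A matrix x is a *shuffle* if each column is a permutation of y. It is *admissible* if its entries lie in [−2,2] and each column has the same sum and the same sum of squares as y.

For admissible x, the set P(x) has centroid 0. The sum of its squared norms is a number V ≤ 4nd that does not depend on x.

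If d = 1 and x is a shuffle, then S_m = b(m) for p ≤ m ≤ n−p. By strict concavity, S_m < b(m) for all other 0 < m < n. Hence G(P(x)) = n.

The procedure in Fig. 1 turns a clustering algorithm 𝒜 into a test, using O(nd) additional operations.

```
Algorithm Verify(x)
Input  : an N × d matrix x
Output : accept or reject

1. Reject if x is not admissible.
2. Run 𝒜 on P(x), and let K be the centers returned.
3. Accept if and only if V − Δ(P(x),K) ≤ (1+ε)n.
```
*Fig. 1. The reduction.*

The matching upper bound, in Fig. 2, rounds each coordinate separately and then solves a small instance exactly.

```
Algorithm RoundAndSolve(P, ε)
Inputs : P: point set,  ε ∈ (0,1/2]: approximation factor
Output : a (1+ε)-approximate pair of centers

1. Let η be the largest power of 1/2 that is at most ε/30.
2. For each coordinate, process its n values as follows.
   (a) Take as pivots the values of ranks 1, 2, 4, ... from either end.
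       For each value x find a nearest pivot a(x).
   (b) Let R be the average of |x − a(x)|.
   (c) For each x find, by doubling, the least j ≥ 0 with
       |x − a(x)| ≤ 2^j R.
   (d) Find, by bisection, an integer l with |l| ≤ 1/η such that
       a(x) + l η 2^j R is within η 2^j R of x. Move x there.
3. Merge points that have the same labels (a, j, l) in every coordinate.
4. Return optimal centers for the resulting weighted set.
```
*Fig. 2. The deterministic algorithm.*

**Remark 3.1.** With a unit-cost floor function, step 2(d) would take constant time per value. Our lower bound says that, without this operation, neither arithmetic nor error-free randomization can avoid the cost of the bisection.

## 4. Proof of correctness

### 4.1. The lower bound for zero-error algorithms

A set Γ of B−1 real numbers cuts the line into B open intervals. A *box* is a product of M such intervals. Our first lemma implies that a set which meets many boxes, and whose slices have few components, contains a point with many coordinates in Γ.

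**Lemma 4.1.** *Let A ⊆ ℝ^M. Suppose that every point of A has at most r coordinates in Γ. Suppose also that A ∩ L has at most Λ connected components for every flat L obtained by fixing some (possibly none) of the coordinates. Then A meets at most Λ·4^M·B^r boxes.*

**Proof.** Let Q be a box that meets A. Among the points of A in the closure of Q, choose a point x with the largest number of coordinates in Γ. Let L be the flat obtained by fixing these coordinates. Let F be the face of the closure of Q that contains x and is relatively open in L.

Every point on the relative boundary of F has a further coordinate in Γ, so it is not in A. Thus A ∩ F is both open and closed in A ∩ L, and it contains a component of A ∩ L. Charge Q to the pair consisting of L and this component.

There are at most 2^M B^r choices for L, and at most Λ components for each. The pair determines F, and F is a face of at most 2^M boxes. □

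Next we show that an admissible input with small gain cannot concentrate on few values.

**Lemma 4.2.** *Let |Γ| < B ≤ N/8 and β ≤ ρ³/(2¹⁶B²). If x is admissible and G(P(x)) ≤ (1+β)n, then each column of x has fewer than N/2 entries in Γ.*

**Proof.** Write the entries of a column as x₁ ≥ … ≥ x_N, and put D_j = Σ_{i≤j}(x_i − y_i). Then D_N = 0.

Project P(x) onto the corresponding axis and apply (1). The p anchors at h together with x₁, …, x_j have sum b(p+j) + D_j. Therefore

$$D_j\le(\sqrt{1+\beta}-1)\,b(p+j)\le\beta n/2.$$

The column and y have equal sums of squares. Summation by parts gives

$$\sum_j(x_j-y_j)^2=2\sum_jx_j(x_j-y_j)=2\sum_{j<N}(x_j-x_{j+1})D_j\le4\beta n.\tag{3}$$

Put θ = ρ/(64B). By (2), the number of y_j within distance θ of Γ is at most B(8θn+1) ≤ N/4. If N/2 or more of the x_j were in Γ, at least N/4 indices would have |x_j − y_j| > θ. The left side of (3) would then exceed ρnθ²/4 = ρ³n/(2¹⁴B²), which is at least 4βn. This contradicts (3). □

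For d > 1 we must also check that oblique cuts give no appreciable advantage over axis-parallel cuts on a typical shuffle.

**Lemma 4.3.** *Let ρ be a sufficiently small absolute constant. For every d, every ε > 0 and all n ≥ n₀(d,ε), at least 3/4 of the shuffles x satisfy G(P(x)) ≤ (1+ε)n.*

**Proof.** Put H = √((1+ρ)/(1−ρ)) and κ = (1−ρ)H = √(1−ρ²). Let σ be uniform in {−1,1}^d. Independently, let Y have independent coordinates distributed as U/√(1−U²), where U is uniform in [−ρ,ρ]. Note that |Y_i| ≤ 1/2. Using an independent coin, let X equal Hσ with probability 1−ρ and Y otherwise.

We have b′(m) = z/√(1−z²) for z = 1 − 2m/n. So, as n → ∞, any two distinct rows of a random shuffle converge in law to independent copies of Y. Also h → H. By Chebyshev's inequality, the empirical measure of P(x) converges weakly, in probability, to the law of X.

All points and optimal centers lie in [−2,2]^d, where the cost functions are uniformly Lipschitz. Hence G(P(x))/n converges in probability to the corresponding quantity for X. By Lemma 2.1, it suffices to prove

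$$\varphi:=\mathbb E|u\cdot X-t|\le\sqrt{1+t^2}\qquad\text{for all unit }u\text{ and all }t.\tag{4}$$

By symmetry assume that a := u₁ = max_i |u_i|, and put w = √(1−a²). Suppose that (4) fails.

*Step 1: w and t are small.* This step is a weak form of the Friedgut–Kalai–Naor theorem [9], which we prove directly.

Since 𝔼(u·X)² ≤ 1+2ρ and φ² > 1+t², the variance of |u·X−t| is at most 2ρ. Also 𝔼(u·X − u·σ)² = O(ρ). So Z = u·σ − t satisfies ‖ |Z| − φ ‖₂ = O(√ρ).

We have |φ − |t|| ≤ 𝔼|u·X| ≤ 2, and therefore

$$\big||Z|-\varphi\big|\le|u\cdot\sigma|+2,\qquad |Z|+\varphi\le|u\cdot\sigma|+2+2|t|.$$

The Cauchy–Schwarz inequality and 𝔼(u·σ)⁶ ≤ 15 now give

$$\operatorname{Var}(Z^2)\le\mathbb E(Z^2-\varphi^2)^2\le\big\||Z|-\varphi\big\|_2\,\big\|(|Z|-\varphi)(|Z|+\varphi)^2\big\|_2=O(\sqrt\rho)(1+t^2).$$

Expanding Z² shows that Var(Z²) = 2(1 − Σu_i⁴) + 4t² ≥ 2w² + 4t². None of the constants depends on d. We fix ρ so small that these two estimates force w ≤ 1/10 and |t| ≤ 1/10.

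*Step 2: (4) holds for such w and t.* Let W = Σ_{i>1} u_iσ_i. We use a − |t|/H ≥ 1/2, the inequality z − 1/2 ≤ z⁴, and 𝔼W⁴ ≤ 3w⁴. They give

$$(1-\rho)\,\mathbb E|Hu\cdot\sigma-t|=\kappa\,\mathbb E\max\{a,|W-t/H|\}\le\kappa a+3w^4.$$

For any real τ, integration over U gives

$$\rho\,\mathbb E|aY_1-\tau|=\max_{|z|\le\rho}\big(a\sqrt{1-z^2}+\tau z\big)-\kappa a\le\sqrt{a^2+\tau^2}-\kappa a.$$

Apply this conditionally with τ = t − Σ_{i>1}u_iY_i, for which 𝔼τ² ≤ t² + w²/4. Using Jensen's inequality and adding the two bounds, we obtain

$$\varphi\le\sqrt{1+t^2-3w^2/4}+3w^4\le\sqrt{1+t^2}-w^2/3+3w^4\le\sqrt{1+t^2}.$$

This contradicts the failure of (4). □

We can now analyze Verify.

**Lemma 4.4.** *There are absolute constants c, ε₀ > 0 such that every zero-error algorithm for (1+ε)-approximate 2-means clustering has, on some input, expected time at least*

(a) *c·n·log min{n, 1/ε}, if d = 1, ε ≤ ε₀ and n exceeds an absolute constant;*

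(b) *c·nd·log(1/(dε)), if ε ≤ ε₀/d and n is sufficiently large in terms of d and ε.*

**Proof.** Fix one tree of the algorithm and use it as 𝒜 in Verify. Call a shuffle *good* if G(P(x)) ≤ (1+ε)n. All shuffles are good in case (a), and at least 3/4 are good in case (b). Since Δ(P,K) ≥ Δ_O(P), Verify accepts every good shuffle.

Conversely, Δ(P,K) ≤ Δ_O(P) + εV and V ≤ 4nd. So every accepted x has G(P(x)) ≤ (1+β)n, where β = 5εd. Put

$$B=\min\Big\{\lfloor N/8\rfloor,\ \big\lfloor2^{-8}\sqrt{\rho^3/\beta}\big\rfloor\Big\},\qquad M=Nd.$$

By the choice of ε₀ and the size of n, we may assume that B exceeds any given absolute constant. Choose B−1 thresholds Γ, distinct from the y_j, that split y into B groups whose sizes differ by at most one.

Let A be the set of matrices that Verify accepts with 𝒜 taking at most T steps. It is accepted by a tree of depth T + O(nd). By Lemma 4.2, each of its points has at most M/2 coordinates in Γ. By Lemmas 2.2 and 4.1, it meets at most 2^{O(T+nd)}B^{M/2} boxes.

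Each group has at most 2N/B elements. The shuffles are therefore spread evenly over at least

$$\big(N!/(2N/B)^N\big)^d\ge(B/2e)^M$$

boxes. So the fraction of shuffles in A is at most 2^{O(T+nd)}B^{−M/2}. As M ≥ ρnd, this is at most 1/4 for T = c′nd log B, where c′ > 0 is a small absolute constant.

Thus every tree takes more than T steps on at least half of the shuffles. Averaging over the trees gives a shuffle with expected time at least T/2. Finally, log B = Ω(log min{n, 1/(dε)}). □

**Remark 4.1.** The same bounds apply to certificates. Consider a tree that receives P, a number Δ and a witness consisting of real numbers. Suppose that it accepts some witness whenever Δ_O(P) ≥ Δ, and no witness when Δ_O(P) < Δ/(1+ε). Use it in place of steps 2 and 3 of Verify, with Δ = V − (1+ε)n. A path of length T reads O(T) witness entries, and projecting them away cannot increase the number of components. The rest of the proof is unchanged.

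### 4.2. The lower bound for exact algorithms that may err

For a nonzero polynomial f and a point v, let f_v(ξ) be the nonzero homogeneous part of lowest degree in f(v+ξ). The *rank of f at v* is the rank, over the field of rational functions, of the symmetric matrix (∂_i∂_j log f_v). An invertible linear change of the coordinates ξ preserves this rank.

The next lemma says that a polynomial which is cheap to compute has high rank at few points of a grid.

**Lemma 4.5.** *Let f ≠ 0 be a polynomial in N variables computable with L additions, subtractions and multiplications. Let E ⊂ ℝ be finite. Then f has rank at least r at no more than 2^{O(L+N)}|E|^{N−r} points of E^N.*

**Proof.** A symmetric matrix has a nonsingular principal submatrix whose order equals its rank. For each point v being counted, choose the index set I of such a submatrix, so that |I| ≥ r. Group the points by I and by their coordinates outside I. There are at most 2^N|E|^{N−r} groups. Fix one of them.

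For v in this group, consider the rational map of ℂ^N given by

$$\xi\longmapsto\big((\partial_if_v/f_v)_{i\in I},\ (\xi_i)_{i\notin I}\big).$$

Its Jacobian determinant is the chosen minor, so the map is dominant. The image of the set where f_v and the Jacobian determinant are nonzero therefore contains a nonempty Zariski-open set. The group is finite, so some value (γ,ζ) has such a regular preimage for every v in the group.

The expression t^{−deg f_v}f(v+tξ) is a polynomial in (t,ξ), and it equals f_v(ξ) at t = 0. By the implicit function theorem, for all small t ≠ 0 the system

$$t\,\partial_if(x)=\gamma_if(x)\quad(i\in I),\qquad x_i=v_i+t\zeta_i\quad(i\notin I)$$

has an isolated solution x = v + O(t).

This system is the same for every v in the group, and for small t the solutions are distinct. By Lemma 2.3, the group has at most 2^{O(L+N)} members. □

An exact algorithm must compute a polynomial that has high rank at many shuffles, as we now show.

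**Lemma 4.6.** *Fix q ∈ (0,1]. Suppose that an algorithm returns optimal centers with probability at least q for every set of n points on a line. Then it takes Ω(n log n) expected time on some input, where the constant depends on q.*

**Proof.** Stopping the algorithm after 2/q times its worst expected time loses at most q/2 in success probability. After renaming q, we may therefore assume that all its trees have depth at most T.

For x ∈ ℝ^N, obtain P′(x) from P(x) by moving one anchor from −h to −h − Σx_i. Its centroid is then 0. Run the algorithm on P′(x), and accept if the sum of squares of P′(x), minus the cost of the returned centers, is at most n. This test always accepts when G(P′(x)) ≤ n, and otherwise rejects with probability at least q.

We remove divisions by storing numerators and denominators separately. The resulting trees have depth at most T′ = O(T+n). They test signs of polynomials of degree at most D = 2^{T′}.

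Let v be a shuffle, with v_{π(j)} = y_j. Introduce coordinates centered at v by

$$z_j=\sum_{i\le j}(v_{\pi(i)}-x_{\pi(i)}),\qquad1\le j\le N.$$

For x near v we have S_{p+j} = b(p+j) − z_j. The sums S_m with m ≤ p are constant, and the inequalities S_m < b(m) for n−p < m < n remain strict. By (1), near v,

$$G(P'(x))\le n\iff z_1,\dots,z_N\ge0.\tag{5}$$

Give z_j the weight e_j = (D+1)^N + (D+1)^{j−1}. Distinct monomials of degree at most D then have distinct weights, and smaller degree implies smaller weight. So each nonzero test polynomial g has a unique lightest monomial, and this monomial occurs in g_v.

For s > 0, let x^v(s) be the point with z_i = s^{e_i} for all i. Let x^{v,j}(s) be obtained from it by negating z_j. For small s, the sign of each test polynomial at these points is the sign of its lightest term. In particular, the path of each of these points in a given tree is eventually constant as s → 0.

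By (5), every tree eventually accepts x^v(s). By (5) and bounded convergence, a random tree eventually rejects x^{v,j}(s) with probability at least q. Fix a tree that eventually rejects for at least a fraction q of the pairs (v,j). Then at least (q/2)N! shuffles v have at least qN/2 rejected indices j. For at least (q/2)N!·3^{−T′} of these shuffles, the points x^v(s) follow a common path.

Let f be the product of the nonzero test polynomials on that path. It is computable with O(T′) operations. Take one of these shuffles v and a rejected index j. Some test on the path has different signs at x^v(s) and x^{v,j}(s), so its lightest monomial contains z_j. Hence the unique lightest monomial z^α of f_v has α_j ≥ 1 for at least qN/2 indices j.

Along z_i = s^{e_i}, as s → 0,

$$\frac{z_i\partial_if_v}{f_v}\to\alpha_i,\qquad\frac{z_iz_j\partial_i\partial_jf_v}{f_v}\to\alpha_i\alpha_j-\delta_{ij}\alpha_i.$$

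So the matrix (z_iz_j ∂_i∂_j log f_v) tends to −diag(α), and f has rank at least qN/2 at v. Lemma 4.5, with E = {y₁, …, y_N}, gives

$$(q/2)\,N!\,3^{-T'}\le2^{O(T'+N)}N^{N-qN/2}.$$

Since N! ≥ (N/e)^N and N ≥ ρn, it follows that T = Ω(n log n). □

### 4.3. The matching upper bound

It remains to analyze the algorithm of Fig. 2.

**Lemma 4.7.** *RoundAndSolve returns a (1+ε)-approximation in time O(nd log(1/ε)) + (ε⁻¹ log n)^{O(d²)}.*

**Proof.** Let P_i be the projection of P onto the ith axis. Projecting an optimal clustering shows that Σ_i Δ_O(P_i) ≤ Δ_O(P).

Some optimal clustering of P_i consists of a prefix and a suffix of the sorted order. Let S be one of them, with m points and centroid c. Consider the pivot a whose rank, counted from the end containing S, is the least of 1, 2, 4, … that is at least m/3. At least m/3 points of S lie weakly on each side of a. So (m/3)(a−c)² ≤ Σ_{x∈S}(x−c)², and serving S from a costs at most four times as much as serving it from c. Therefore Σ(x−a(x))² ≤ 4Δ_O(P_i).

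Step 2(d) moves x by at most η·max{R, 2|x−a(x)|}, and nR² ≤ Σ(x−a(x))². The total squared displacement, over all coordinates, is thus at most 20η²Δ_O(P).

By the triangle inequality, rounding changes √Δ(P,K) by at most 5η√Δ_O(P), for every K. So the returned centers cost at most (1+10η)²Δ_O(P) ≤ (1+ε)Δ_O(P).

For the running time, find the pivots from each end by linear time selection, in decreasing order of rank, discarding the values beyond each pivot. This takes O(n) time and also gives each value its neighboring pivots.

If R = 0, nothing needs to be moved. Otherwise the index j of x is at most |x−a(x)|/R, so step 2(c) takes O(n) time in total. Step 2(d) takes O(log(1/ε)) time per value.

Since |x−a(x)| ≤ nR, each coordinate has O(ε⁻¹ log² n) possible labels. Step 3 uses a table indexed by the label vectors. Step 4 enumerates the partitions of the merged points by hyperplanes [13]. Beyond O(nd), these two steps take (ε⁻¹ log n)^{O(d²)} time. □

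### 4.4. Center location on a line

The arguments for d = 1 carry over after one change in the instance.

**Lemma 4.8.** *Lemmas 4.4(a), 4.6 and 4.7 hold for center location on a line.*

**Proof.** Put the given center at 0, and define G(P) as Σx² minus the optimal cost of center location. Set b(m) = √(nm). Then G(P)/n is the maximum of (Σ_{x∈S}x)²/b(|S|)² over all nonempty S.

The forward implication of (1) therefore holds for 1 ≤ m ≤ n. The converse holds when all points are nonnegative. Define h and y from the new b, and place p anchors at h and p anchors at 0. The bounds (2) remain valid, since b″ ≤ −1/(4n) on (0,n]. All y_j are positive.

Every shuffle again has S_m = b(m) for p ≤ m ≤ n−p, and S_m < b(m) otherwise. Hence it has gain n, and (5) holds without moving an anchor. The lower bound proofs use no other properties of the instance.

For the upper bound, solve center location in step 4. Its optimal cost is at least Δ_O(P), so the same displacement estimate suffices. □

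The preceding lemmas combine to give the main theorem.

**Theorem 4.9.** *There is an absolute constant ε₀ > 0 such that the following hold in the algebraic computation tree model.*

(a) *For 0 < ε ≤ ε₀, both (1+ε)-approximate 2-means clustering on a line and (1+ε)-approximate center location on a line have complexity Θ(n log min{n, 1/ε}). This holds for deterministic and for zero-error randomized algorithms.*

(b) *The exact versions of both problems have complexity Θ(n log n), for any fixed positive success probability.*

(c) *For every d, every 0 < ε ≤ ε₀/d² and all n sufficiently large in terms of d and ε, the (1+ε)-approximate 2-means problem in ℝ^d has deterministic and zero-error complexity Θ(nd log(1/ε)), with absolute constants.*

**Proof.** The lower bounds are Lemmas 4.4, 4.6 and 4.8. In (c) we use that 1/(dε) ≥ ε^{−1/2}.

Sorting and scanning solves both problems on a line exactly in O(n log n) time. This gives the upper bound in (b). It also gives the upper bound in (a) when ε ≤ n^{−γ}, for any fixed γ > 0. If γ is small enough and ε > n^{−γ}, the additive term of Lemma 4.7 is O(n) for d = 1, which completes (a). In (c), that term is at most n once n is large. □
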